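# Scaling Laws in Width, Depth and Time for Lazy Residual Networks: Learning Rates Transfer While Losses Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

Depthwise hyperparameter transfer is usually justified by a scaling limit in which all large networks reach the same loss. Transfer is useful, however, only when larger networks do better. We analyze such a regime for ReLU residual networks of width $N$ and depth $L\le N$, trained for any number $T$ of steps in the lazy limit. The task is to memorize random labels of orthogonal tokens whose frequencies follow a Zipf law with exponent $a>1$. With one-layer blocks and $1/\sqrt L$ branches, we prove that the label-averaged loss is, up to constant factors,
$$T^{-\frac{a-1}{a}}+(N^2T)^{-\frac{a-1}{a+1}}+(N^2L)^{-(a-1)} .$$
The middle term is a cost of depth: reaching the loss floor takes $L$ times longer than the parameter count suggests. This term disappears for two-layer blocks, and also if a discrete Laplacian across layers is added to the gradient. For full-batch gradient descent with either block type, we prove that a slightly reduced copy of the learning rate tuned on a proxy gives nearly the optimal loss, in relative terms, for any wider, deeper and longer run.

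## 1 Introduction

Large models are trained because loss falls with parameter count and training time (Kaplan et al., 2020; Hoffmann et al., 2022). They can be tuned cheaply because, in a suitable parameterization, the best learning rate barely changes with size. For residual networks, Bordelon et al. (2023) and Yang et al. (2023) obtained this behavior by combining $\mu$P with branches of scale $1/\sqrt L$.

The supporting theory sends $N$ and $L$ to infinity with the data and the number of steps fixed. The benefit of size vanishes in that limit. Bordelon et al. (2023) therefore leave open the regime in which data and time grow with the model, the trade-off between depth and width, and the reason that hyperparameters transfer between networks whose losses differ. We treat these as one problem.

**Question: *How does the loss depend jointly on width, depth and training time, and why does the best learning rate not follow it?***

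We answer it in the lazy limit of their ReLU architecture, for $L\le N$, on a standard Zipf memorization task. Our contributions in this setting are the following.

- We prove matching upper and lower bounds on the loss for every horizon $T$ and every branch scale $L^{-\alpha}$ with $\alpha\ge\frac12$. They cover gradient descent and averaged one-pass SGD (Theorem 1).
- With two-layer blocks, the order of the loss depends on the architecture only through the parameter count $N^2L$. No learner with $T$ samples and $O(N^2L)$ bits of storage has a better order, whether or not it learns features (Proposition 1).
- With one-layer blocks, shape matters. Using all parameters takes a factor $L^{2\alpha}$ more steps, so $\alpha=\frac12$ is the best exponent. A cross-layer correction to the gradient removes this factor.
- For gradient descent, the optimal learning rate converges as $N,L,T\to\infty$, with no relation between $T$ and the model size. A tuned proxy gives a relative regret bound that is uniform over larger runs (Theorem 2).

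Section 2 defines the models. Sections 3 and 4 state the scaling law and the transfer theorem. Section 5 covers related works and Section 6 discusses limitations. The proofs are in the appendix.

## 2 Framework for Joint Scaling

**Networks.** Let $\phi(t)=\max(t,0)$, $\alpha\ge\frac12$ and $\sigma=L^{1/2-\alpha}\in(0,1]$. For $x\in\mathbb R^D$ and $0\le\ell<L$, set
$$h^0=\frac{W^{\rm in}x}{\sqrt D},\qquad h^{\ell+1}=h^\ell+\frac{\sigma}{\sqrt{LN}}W^\ell u^\ell,\qquad F(x)=\frac1N\,w\cdot\phi(h^L).$$
A one-layer block has $u^\ell=\phi(h^\ell)$. A two-layer block has $u^\ell=\phi(\tilde h^\ell)$, where $\tilde h^\ell=U^\ell\phi(h^\ell)/\sqrt N$. The matrices $W^\ell,U^\ell$ are $N\times N$, and all weights start as independent standard Gaussians. The predictor is $f=(F-F_{\rm init})/\gamma_0$.

The embedding $W^{\rm in}$ is frozen. Given a base rate $\eta$, the readout has learning rate $\eta\gamma_0^2N$ and the blocks have $\eta\gamma_0^2N/\sigma^2$. These are the scalings of Bordelon et al. (2023), whose main proposal is $\alpha=\frac12$.

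We call these two models **M1** and **M2**. A third model, **M1+**, has one-layer blocks and replaces the gradient $\nabla_\ell$ with respect to $W^\ell$ by
$$\nabla_\ell+L^{2\alpha}\sum_{0\le\ell'<L,\ |\ell'-\ell|=1}(\nabla_\ell-\nabla_{\ell'}).\tag{1}$$

**Task.** There are $P=D$ tokens $x_\mu=\sqrt P\,e_\mu$ with probabilities $p_\mu\propto\mu^{-a}$, where $a>1$. The labels $y_\mu$ are independent uniform signs. The loss is $\mathcal L(f)=\sum_\mu p_\mu(f(x_\mu)-y_\mu)^2$.

Gradient descent (GD) takes $T$ steps on $\mathcal L/2$. Averaged SGD uses one fresh sample from $p$ at each step and returns the mean of $f_0,\dots,f_{T-1}$.

**Lazy limit.** We send $\gamma_0\to0$ at finite $N,L,P,T$ (Chizat et al., 2019). Almost surely, each $F(x_\mu)$ is a polynomial in the weights near initialization. The predictions therefore converge to those of a linear model $\theta\cdot\psi(x)$, trained from $\theta=0$ at rate $\eta$.

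To write $\psi$, put
$$g^\ell=N\frac{\partial F}{\partial h^\ell},\qquad \psi^\ell=\frac1N\,g^{\ell+1}(u^\ell)^\top .$$

- In M1, $\psi$ is the concatenation of $\phi(h^L)/\sqrt N$ and the matrices $\psi^\ell/\sqrt L$.
- In M2, it also contains $\tilde g^\ell\phi(h^\ell)^\top/(N\sqrt L)$, where $\tilde g^\ell=\dot\phi(\tilde h^\ell)\odot(W^\ell)^\top g^{\ell+1}/\sqrt N$.
- In M1+, it consists of the features of M1 and the differences $(\psi^{\ell+1}-\psi^\ell)/\sigma$.

The kernel $K_{\mu\nu}=\psi(x_\mu)\cdot\psi(x_\nu)$ is that of the finite network. Let $H_{\mu\nu}=\sqrt{p_\mu p_\nu}K_{\mu\nu}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The loss of GD, averaged over labels, is
$$\mathcal L_T(\eta)=\operatorname{tr}\big[\operatorname{diag}(p)\,(I-\eta H)^{2T}\big].\tag{2}$$
Probabilities in the theorems refer to the initialization.

## 3 The Width–Depth–Time Scaling Law

The loss is governed by one number $R$, which can be read as the number of tokens learned.

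| Model | $R$ | Order of $T$ at which $R$ saturates (large $L$) |
|---|---|---|
| M1 | $\min\{T^{1/a},\ N^2+(\sigma^2N^2T)^{1/(a+1)},\ N^2L\}$ | $(N^2L)^a\,L^{2\alpha}$ |
| M2, M1+ | $\min\{T^{1/a},\ N^2L\}$ | $(N^2L)^a$ |

*Table 1: The number of learned tokens.*

**Theorem 1.** *For $a>1$ and $\varepsilon>0$ there are $c,C,\bar\eta,N_0>0$, depending only on $a$ and $\varepsilon$, with the following property. Let $N\ge N_0$, $1\le L\le N$, $P\ge N^4$, $T\ge1$ and $\alpha\ge\frac12$. In the lazy limit of each of the three models, with probability at least $1-\varepsilon$,*
$$c\,R^{1-a}\le\min_{\eta>0}\mathcal L_T(\eta)\le\mathcal L_T(\bar\eta)\le C\,R^{1-a}.$$
*If also $P\le e^{N/2}$, the same two bounds hold for averaged SGD at rate $\bar\eta$, with the loss averaged over labels and samples.*

For M1 with $\alpha=\frac12$ this is the formula in the abstract. Indeed, if $(N^2T)^{1/(a+1)}\le N^2$ then $T^{1/a}\le(N^2T)^{1/(a+1)}$, so the additive $N^2$ in Table 1 does not affect the order of $R$.

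### 3.1 The Depth–Width Trade-Off

For two-layer blocks, shapes from $L=1$ to $L=N$ with the same parameter count give the same order of loss. This matches the weak dependence on shape reported by Kaplan et al. (2020).

One-layer blocks reach the same floor, but later. At the time $T=(N^2L)^a$ when M2 saturates, M1 has
$$R\asymp N^2\big(1+L^{1-2\alpha/(a+1)}\big).$$
Its loss is then larger by a factor of order $L^{(a-1)/(a+1)}$ when $\alpha=\frac12$, and by the square of this factor when $\alpha=1$.

The heuristic reason is that $\psi^\ell$ moves like a Brownian path in the layer time $\ell/L$. Its $k$-th Fourier mode supplies $N^2$ directions with total variance about $\sigma^2/k^2$. Storing $R\gg N^2$ labels requires the modes of order $k\approx R/N^2$, which together have variance about $\sigma^2/k$. Token $R$ is therefore learned after about $R^a k/\sigma^2$ steps. The correction (1) equalizes the modes. In two-layer blocks, the independent matrices $U^\ell$ have the same effect.

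The main work in the proof is to show that these directions are really distinct, although they are all functions of one $N$-dimensional embedding. This is done in Appendix B.

### 3.2 Comparison with Arbitrary Learners

The following standard bounds (compare Hutter, 2021; Cabannes et al., 2024) limit what feature learning could add on this task.

**Proposition 1.** *Suppose a learner sees $T\ge1$ samples and stores $B\ge1$ bits. It predicts from these bits and from randomness independent of the labels. If $P\ge6\min\{T^{1/a},B\}$, its expected loss is at least $c_a\min\{T^{1/a},B\}^{1-a}$.*

Thus, with $T$ samples and weights of bounded precision, no optimizer and no choice of $\gamma_0$ improves on the order attained by M2 and M1+.

## 4 Learning Rate Transfer When Losses Differ

Let $e_L=1/L$ if $\alpha=\frac12$, and $e_L=L^{1-2\alpha}$ otherwise. Define
$$\xi=N^{-1/3}+e_L+\frac{\log T}{T}.$$

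**Theorem 2.** *Fix $a>1$, $\alpha\ge\frac12$ and $\varepsilon>0$, and consider GD in the lazy limit of M1 or M2. There are constants $\xi_0,C,C',C''>0$, independent of $N,L,T,P$, and a number $\lambda_\infty>0$, independent of $N,L,T$, such that the following holds whenever $L\le N$, $P\ge N^4$, $T\ge3$ and $\xi\le\xi_0$.*

1. *With probability at least $1-\varepsilon$, the minimizer $\eta^*$ of $\mathcal L_T$ satisfies $|\eta^*-2/\lambda_\infty|\le C\xi$.*
2. *Take a second network of the same type on the same task, with $N'\ge N$, $L\le L'\le N'$, $T'\ge T$ and $P\ge N'^4$. Write $\mathcal L'$ for its loss. With probability at least $1-\varepsilon$,*
$$\mathcal L'_{T'}(\eta^*-C'\xi)\le(1+C''\xi)\,\min_{\eta>0}\mathcal L'_{T'}(\eta).$$

The relative regret depends only on the proxy, while Theorem 1 shows that the ratio of the two losses can be arbitrarily large. The margin $C'\xi$ keeps the transferred rate below the stability threshold of the second network.

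The two theorems concern different parts of the spectrum of $H$. The best rate is fixed by the top eigenvalue, which an entrywise approximation of the kernel already determines. The loss is fixed by the number of eigenvalues above $1/T$, which at long horizons keeps growing with $N$ and $L$.

## 5 Related Works

Hayou & Yang (2023) proved that the width and depth limits of the forward pass commute at initialization. For a fixed number of training steps, rigorous limits are given by Yao et al. (2025), Chaintron et al. (2026) and, for linear networks, Zhang & Hayou (2026). Yang et al. (2023) selected $\alpha=\frac12$ for one-layer blocks because it maximizes feature diversity across layers. Theorem 1 turns that criterion into a polynomial gain in loss on our task. Dey et al. (2025) favor $\alpha=1$ for multi-layer blocks, for feature learning reasons that the lazy limit cannot see.

The closest work on transfer is Wen et al. (2026), building on Ghosh et al. (2025). They treat deep networks at fixed horizon, and sketched linear regression at growing horizon. In the latter model they show that the optimal rate approaches the stability edge at rate $\log T/T$. The last step of our proof of Theorem 2 uses this mechanism. Their asymptotics are sharper, and they study the compute saved by transfer. Our result concerns the tangent features of a deep network and includes depth.

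Most solvable scaling laws represent model size by the dimension of a random projection (Maloney et al., 2022; Bordelon et al., 2024; Paquette et al., 2024). Watanabe et al. (2026) study the effect of depth on time exponents in linear networks. Our task follows Hutter (2021) and Cabannes et al. (2024). We know of no earlier two-sided law in width, depth and time for the tangent kernel of a deep nonlinear network.

Montanari & Zhong (2022) and Bombari et al. (2022) bound tangent kernels from below at nearly minimal overparameterization and fixed depth. Like Bombari et al., we center kernels to separate their low-rank parts. Gassiat & Suciu (2024) use rough initialization to obtain nondegeneracy in infinitely deep control systems. Lemma 4 adapts the classical rank bound for perturbed identity matrices (Alon, 2009).

## 6 Discussion

In the setting studied here, parameter count sets the loss floor, block structure sets how quickly depth can be used, and the top kernel eigenvalue sets the learning rate. This separation lets the learning rate transfer between networks with very different losses.

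**Limitations.** We take $\gamma_0\to0$ first, so the corresponding questions for feature learning networks remain open. The tokens are orthogonal, the labels are random, and $L\le N$. The bounds match only up to constants, which the proof makes large. Theorem 2 does not cover SGD or M1+, and we do not claim that its rate $N^{-1/3}$ is sharp.

**Future Directions.** Correlated inputs and structured targets are natural next cases. It would also be useful to test (1) at positive $\gamma_0$, since it needs only the gradients of neighboring layers.

# Appendix

## A Estimates at Initialization

**Notation.** For vectors in $\mathbb R^N$, write $\langle v,v'\rangle=v\cdot v'/N$ and $|v|=\langle v,v\rangle^{1/2}$. For a matrix with $N$ rows, write $|X|=\|X\|_F/\sqrt N$. Features carry the ordinary Euclidean norm $\|\cdot\|$, so $uv^\top/N$ and $u'v'^\top/N$ have inner product $\langle u,u'\rangle\langle v,v'\rangle$.

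In Appendices A and B, a prime marks a second token. The embeddings $h^0$ of distinct tokens are independent standard Gaussian vectors.

We write $X\prec t$ if $\|X\|_{L^q}\le C_qt$ for every $q\ge2$, with $C_q$ depending only on $q$. By the Minkowski and Hölder inequalities, such bounds can be added, averaged and multiplied.

We use three standard facts.

1. A standard Gaussian $N\times N$ matrix has operator norm $\prec\sqrt N$. The norm exceeds $C\sqrt N$ with probability at most $e^{-2N}$.
2. If $X$ is independent of $w$ and $|X|\prec t$, then $|X^\top w|\prec t$.
3. Hilbert-valued martingale differences satisfy Burkholder's inequality $\|\sum d_i\|_{L^q}^2\le C_q\sum\|d_i\|_{L^q}^2$ for $q\ge2$.

In particular, suppose $Y^\ell$ is determined by the embeddings, the blocks before $\ell$, and $U^\ell$. If $|Y^\ell|\prec y$ for all $\ell$, then
$$\Big|\frac{\sigma}{\sqrt{LN}}\sum_{r\le\ell<t}W^\ell Y^\ell\Big|\prec\sigma\sqrt{\frac{t-r}{L}}\;y.\tag{3}$$

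Let $D^\ell=\operatorname{diag}\dot\phi(h^\ell)$ with $\dot\phi(0)=0$. Let $S^\ell=\partial u^\ell/\partial h^\ell$ and $J^{t,r}=\partial h^t/\partial h^r$. Then $h^t=J^{t,r}h^r$ and $g^r=(D^LJ^{L,r})^\top w$.

### A.1 Size and Regularity in Depth

**Lemma 1.** *The quantities $\|J^{t,r}\|_{\rm op}$, $|h^\ell|$, $|u^\ell|$, $|g^\ell|$ and $\|\psi\|$ are all $\prec1$. For large $N$, $\mathbb P(\|\psi\|>C)\le e^{-N}$. With $\beta=\sigma\sqrt{(t-r)/L}$,*
$$|h^t-h^r|,\quad|J^{t,r}-I|,\quad|g^t-g^r|\ \prec\ \beta .$$
*For one-layer blocks, also $\|\psi^t-\psi^r\|\prec\beta$.*

*Proof.* For $Z\sim\mathcal N(0,I/N)$, the moments of the noncentral chi-square law give
$$\mathbb E\|v+\tau Z\|^{2m}=\sum_{j=0}^m\binom mj\|v\|^{2j}\Big(\frac{2\tau^2}N\Big)^{m-j}\frac{\Gamma(m+N/2)}{\Gamma(j+N/2)}\le(\|v\|^2+b\tau^2)^m,$$
where $b=1+2m/N$. Apply this to $W^\ell$, and then to $U^\ell$ if present. Each block multiplies $\mathbb E\|Jv\|^{2m}$ by at most $(1+b^2/L)^m$.

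A $\frac12$-net of the sphere with at most $5^N$ points now gives, for $m\ge N$,
$$\big\|\,\|J^{t,r}\|_{\rm op}\big\|_{L^{2m}}\le2\sqrt5\,e^{b^2/2}.$$
Taking $m=N\lceil q\rceil$ gives $\|J^{t,r}\|_{\rm op}\prec1$. Taking $m=N$ gives a constant bound outside probability $e^{-2N}$.

The remaining size and tail bounds follow from the formulas for $h$ and $g$, Fact 1, and a union bound over layers. For M1+, note that a single layer changes $h$ and $g$ by at most $\sigma/\sqrt L$ times a product of these bounded quantities.

The increments of $h$ and $J$ are bounded by (3). For $g$, apply Fact 2 to
$$g^r-g^t=\big(D^LJ^{L,t}(J^{t,r}-I)\big)^\top w.$$
The bound on $\psi^t-\psi^r$ follows because $\phi$ is 1-Lipschitz. ∎

### A.2 Gaussian Coupling of Two Tokens

Let $\kappa(t)=\mathbb E\,\phi(Z)\phi(Z')$ for standard Gaussians with correlation $t$. This function is increasing and Lipschitz, with $\kappa(1)=\frac12$ and $\ddot\kappa(t)=1/(2\pi\sqrt{1-t^2})$ (Cho & Saul, 2009).

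**Lemma 2.** *For two distinct tokens, there are vectors $(\bar h^\ell,\bar h'^\ell)$, independent of $w$, such that*
$$|h^\ell-\bar h^\ell|+|h'^\ell-\bar h'^\ell|\prec N^{-1/2}.$$
*Their $N$ coordinate pairs are i.i.d. centered Gaussians, with a common variance in $[1,\sqrt e]$ and correlation in $[0,\frac25]$. The same holds for $\tilde h^\ell$, with half the variance and correlation in $[0,2\kappa(\frac25)]\subset[0,1)$.*

*Proof.* Suppose a fresh Gaussian matrix $W$ acts on two vectors $v,v'$ with normalized Gram matrix $\hat G$. Take a polar decomposition $(v,v')/\sqrt N=O\hat G^{1/2}$. Then $W(v,v')/\sqrt N=Z\hat G^{1/2}$, where $Z=WO$ is a standard Gaussian $N\times2$ matrix independent of the past.

Define the barred pass with the same matrices $Z$, replacing each $\hat G$ by the expected Gram matrix $G$ of the barred inputs. Its rows are i.i.d.

Each block multiplies the variance $V$ of $\bar h$ by a factor in $[1,1+1/(2L)]$. The covariance increment is nonnegative and at most the variance increment. So the covariance lies in $[0,V-1]$, and the correlation is at most $1-e^{-1/2}<\frac25$. This gives the stated ranges and shows that every $G\succeq cI$.

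Let $\bar G$ be the empirical Gram matrix of the barred inputs. Then
$$\|\bar G^{1/2}-G^{1/2}\|_F\le C\|\bar G-G\|_F\prec N^{-1/2}.$$
The inequality of Araki & Yamagami (1981) states that
$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F.$$
It bounds $\|\hat G^{1/2}-\bar G^{1/2}\|_F$ by $\sqrt2$ times the error in the inputs.

Let $\Delta_\ell$ be the $L^q$ norm of the error in $(h^\ell,h'^\ell)$. The errors in $\tilde h^\ell$ and $u^\ell$ are then at most $C_q(\Delta_\ell+N^{-1/2})$. Burkholder's inequality gives
$$\Delta_t^2\le \frac{C_q}L\sum_{\ell<t}\Big(\Delta_\ell^2+\frac1N\Big),$$
and Gronwall's lemma completes the proof. ∎

### A.3 Entries of the Kernel

The next lemma is needed only for Theorem 2. Its proof uses Gaussian conditioning; compare Yao et al. (2025) for smooth activations.

**Lemma 3.** *For M1 and M2 with fixed $\alpha$, there are constants $K_0\ge0$ and $K_1>0$ such that*
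$$\|K_{\mu\nu}-K_0-K_1\delta_{\mu\nu}\|_{L^2}\le C(N^{-1/3}+e_L).$$

*Proof.* Fix two tokens, possibly equal.

*Decoupling.* Let $\Pi^\ell$ project onto the span of $u^\ell$ and $u'^\ell$. Put $\hat W^\ell=W^\ell(I-\Pi^\ell)+W_*^\ell\Pi^\ell$, where $W^\ell_*$ is an independent copy. Define $\hat U^\ell$ in the same way, using the projection $\tilde\Pi^\ell$ onto its two inputs.

The forward passes use only $W^\ell\Pi^\ell$ and $U^\ell\tilde\Pi^\ell$. Revealing the layers in order shows that the hatted matrices are independent standard Gaussians, independent of both forward passes. Define $\hat S,\hat J,\hat g$ with the hatted matrices and the original gates $\dot\phi$. The moment bounds of Lemma 1 still apply.

Fix $r$ and write $J=J^{\ell,r}$. The increment of $J-\hat J$ at layer $\ell$ is the martingale difference
$$\frac{\sigma}{\sqrt{LN}}\Big[W^\ell S^\ell(J-\hat J)+W^\ell(S^\ell-\hat S^\ell)\hat J+(W^\ell-\hat W^\ell)\hat S^\ell\hat J\Big].$$
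Its mean squared Frobenius norm is at most
$$\frac CL\,\mathbb E\Big[\|J-\hat J\|_F^2+\|\tilde\Pi^\ell D^\ell\hat J\|_F^2+\|\Pi^\ell\hat S^\ell\hat J\|_F^2\Big].$$
The middle term is absent for M1.

Conditionally on the forward passes, both projections are fixed and have rank at most two. Each hatted backward step multiplies the mean squared norm of a vector by at most $1+1/L$. So the last two terms are $O(1)$.

Gronwall's lemma gives $\mathbb E\|J-\hat J\|_F^2\le C$, and hence $\mathbb E|g^r-\hat g^r|^2\le C/N$. The same bound holds for $\tilde g^{r-1}$: start the two recursions from $W^{r-1}/\sqrt N$ and $\hat W^{r-1}/\sqrt N$, whose mean squared Frobenius distance is at most 4.

*The decoupled recursion.* Let $\pi_\ell=\langle\dot\phi(h^\ell),\dot\phi(h'^\ell)\rangle$. Define $\tilde\pi_\ell$ in the same way from $\tilde h^\ell$, with $\tilde\pi_\ell=1$ for M1. Conditionally on the forward passes, $G_\ell=\langle\hat g^\ell,\hat g'^\ell\rangle$ satisfies
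$$G_\ell=(1+\sigma^2\pi_\ell\tilde\pi_\ell/L)\,G_{\ell+1}+d_\ell.$$
Here the $d_\ell$ are backward martingale differences of variance $O(1/(LN))$. Up to errors $O(N^{-1/2})$ in $L^2$, we also have $G_L=\pi_L$, and the hatted overlap of $\tilde g^\ell$ equals $\tilde\pi_\ell G_{\ell+1}$.

The fraction of coordinates where $h^\ell$ and $\bar h^\ell$ have different gates is at most
$$\frac1N\#\{i:|\bar h_i^\ell|\le t\}+\frac{|h^\ell-\bar h^\ell|^2}{t^2}.$$
For $t=N^{-1/3}$ this is $\prec N^{-1/3}$, and likewise for $\tilde h^\ell$. So all gate and activation overlaps are within $\prec N^{-1/3}$ of their Gaussian values.

An error that is $O(N^{-1/2})$ in $L^2$ and $\prec1$ is $O(N^{-1/3})$ in $L^{5/2}$, by interpolation. It therefore stays $O(N^{-1/3})$ in $L^2$ when multiplied by factors $\prec1$. Thus $K_{\mu\nu}$ is within $O(N^{-1/3})$ in $L^2$ of a deterministic value that depends on the tokens only through $\delta_{\mu\nu}$.

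*Depth.* If $\sigma=1$, the deterministic recursions are Euler schemes of step $1/L$. Their coefficients are smooth, because correlations either equal 1 or stay bounded away from 1. They converge at rate $1/L$. If $\alpha>\frac12$, they are within $O(\sigma^2)$ of their values at $\sigma=0$.

All limiting overlaps are nonnegative, so $K_0\ge0$. Finally, $2K_1$ is the limit of $\|\psi-\psi'\|^2\ge|\phi(h^L)-\phi(h'^L)|^2$, which is positive by Lemma 2. ∎

## B Tangent Features Avoid Every Small Subspace

Let $\mathcal W$ denote the block and readout weights. Fix a token $x$, identified with its embedding. Call a random subspace *external* if it is determined by $\mathcal W$ and the embeddings of the other tokens.

**Proposition 2.** *Let $L\le N$, and let $(M,\Lambda)$ be one of the following pairs:*

- *for M1, either $(N^2,1)$ or $(N^2k,\ k/\sigma^2)$ with an integer $1\le k\le L$;*
- *for M2 and M1+, the pair $(N^2L,1)$.*

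*For every $s\in[N^{-1/12},\frac12]$ there is a deterministic linear map $B$, with $\|B\|_{\rm op}^2\le s^{-32}\Lambda$, such that $z=B\psi(x)$ satisfies $\|z\|\prec1$ and*
$$\mathbb P\big(\operatorname{dist}(z,E)\le c\big)\le C_qs^q\qquad\text{for all }q\ge2.$$
*This holds for every external subspace $E$ of dimension at most $s^{42}M$. The constant $c>0$ is absolute.*

### B.1 From Two Tokens to All Subspaces

**Lemma 4.** *Let $\zeta(x)$ be a vector depending on $\mathcal W$ and $x$. Suppose that*
$$\zeta(x)\cdot\zeta(x')=A(x,x')+Q(x,x'),$$
*where the kernel $A$ has rank at most $r\ge1$ for each $\mathcal W$. Let $E$ be external with $\dim E\le d_E$. For $d>0$ and independent $x,x'$,*
$$\mathbb P\Big(Q(x,x)\ge d,\ \operatorname{dist}(\zeta(x),E)^2\le\frac d4\Big)\le\Big(\frac{6\sqrt{d_E+r}}{d}\,\|Q(x,x')\|_{L^{2q}}\Big)^q.$$

*Proof.* We may take $d_E$ and $r$ to be integers. Fix $\mathcal W$ and $E$. Let $\mathcal S$ be the set of embeddings in the event, and suppose its measure $\pi$ is positive. Draw $n=2(d_E+r)$ independent embeddings conditioned on $\mathcal S$.

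Their Gram matrix splits as $G_E+G_\perp$. Here $G_E$ has rank at most $d_E$, while $G_\perp\succeq0$ has trace at most $nd/4$. Let $\Pi$ project onto the null space of $G_E-A$, which has dimension at least $n/2$. Writing $Q_{\rm off}$ for the off-diagonal part of $Q$,
$$\frac{nd}4\ge\operatorname{tr}(G_\perp\Pi)=\operatorname{tr}(Q\Pi)\ge\frac{nd}2-\sqrt n\,\|Q_{\rm off}\|_F.$$
Thus $\|Q_{\rm off}\|_F^2\ge nd^2/16$, and the mean of $Q^2$ over $\mathcal S\times\mathcal S$ is at least $d^2/(16n)$. Jensen's inequality gives
$$\mathbb E_{x,x'}|Q|^{2q}\ge\pi^2\Big(\frac{d^2}{16n}\Big)^q.$$
The resulting bound on $\pi$ does not depend on $E$. Average it over $\mathcal W$ and use Cauchy–Schwarz. ∎

To prove Proposition 2, it now suffices to construct $z$ and a surrogate $\zeta$ with $\|\zeta\|\prec1$ such that
$$\|z-\zeta\|\prec s,\qquad|Q(x,x)-d_0|\prec s,\qquad\sqrt{d_E+r}\;|Q(x,x')|\prec s,\tag{4}$$
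where $d_0$ is deterministic and bounded below by a positive absolute constant. The conclusion then follows from Lemma 4 with $d=d_0/2$ and Markov's inequality.

### B.2 Freezing the Last Layers

Set $\vartheta=s^4$ and $\delta=s^{12}$, and note that $N^{-1/2}\le s^6$. Let $\chi(t)=\min(1,\phi(t)/\vartheta)$, a Lipschitz substitute for $\dot\phi$. For a layer $\ell_0$ with $L-\ell_0\le\delta L$, define
$$v_0=u^{L-1},\qquad v_1=\phi(h^{\ell_0}),\qquad v_2=\chi(h^{\ell_0}),\qquad v_3=w\odot v_2.$$

For all real $t_1,t_2,\bar t$,
$$|\dot\phi(t_1)-\chi(t_2)|\le\mathbf 1\{|\bar t|\le2\vartheta\}+\frac{|t_1-\bar t|+|t_2-\bar t|}{\vartheta}.$$
Apply this coordinatewise with $\bar t=\bar h_i^{\ell_0}$. For $\ell\ge\ell_0$, Lemmas 1 and 2 give
$$|\dot\phi(h^\ell)-v_2|\prec\sqrt\vartheta+N^{-1/4}+(\sqrt\delta+N^{-1/2})/\vartheta.$$
Together with Lemma 1 and Fact 2, this yields
$$|\dot\phi(h^\ell)-v_2|,\quad|\phi(h^\ell)-v_1|,\quad|g^\ell-v_3|\ \prec\ s^2\qquad(\ell_0\le\ell\le L).\tag{5}$$

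Let $A_i(x,x')=\langle v_i,v_i'\rangle$. Let $\bar A_i$ be its mean for distinct tokens under the Gaussian law of Lemma 2, and put $\tilde A_i=A_i-\bar A_i$. Each $\tilde A_i$ has rank at most $N+1$.

Since $\chi$ is $\vartheta^{-1}$-Lipschitz, Lemma 2 gives, for distinct tokens,
$$\tilde A_0,\ \tilde A_1\prec N^{-1/2},\qquad\tilde A_2,\ \tilde A_3\prec s^{-4}N^{-1/2}.\tag{6}$$

The same errors, all $\prec s^2$, separate $\tilde A_i(x,x)$ from a constant $\frac12\mathbb E(\varphi(Z)-\varphi(Z'))^2$. Here $\varphi\in\{\phi,\chi\}$ and $(Z,Z')$ is a Gaussian pair from Lemma 2. This constant is bounded above, and is at least $\frac12\mathbb P(Z>1,Z'<0)\ge c$.

### B.3 One Layer Supplies $N^2$ Directions

This construction handles $d_E\le s^{10}N^2$. Take $\ell_0=L$ and $\zeta=v_3v_0^\top/N$.

- For one-layer blocks, let $z$ be the mean of the last $\lceil\delta L\rceil$ matrices $\psi^\ell$. Then $\|B\|^2_{\rm op}\le1/\delta$.
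- For M2 with $L<s^{-32}$, let $z=\psi^{L-1}$. Then $\|B\|_{\rm op}^2=L$.

In both cases $\|z-\zeta\|\prec s$, by Lemma 1 and (5).

The Gram kernel of $\zeta$ is $A_3A_0$. Take $Q=\tilde A_3\tilde A_0$. The remainder $\bar A_3A_0+\bar A_0\tilde A_3$ has rank $r\le3N\le3s^{12}N^2$. By (6), $Q(x,x')\prec s^{-4}/N$. So (4) holds.

This proves Proposition 2 for the pair $(N^2,1)$, for M1 with $k<s^{-32}$, and for M2 and M1+ with $L<s^{-32}$.

### B.4 Increments of One-Layer Blocks

Let $s^{-32}\le k\le L$, taking $k=L$ for M1+. Put
$$m=\lfloor L/k\rfloor,\qquad n=\lfloor\delta k/2\rfloor,\qquad\ell_0=L-2mn,\qquad\beta=\sigma\sqrt{m/L}.$$
Then $m\ge L/(2k)$ and $N\ge n\ge s^{14}k\ge s^{-18}$.

Split the last $2mn$ layers into $n$ windows of length $2m$. Let $I_j$ be the first half of window $j$, and define
$$z=\frac1{\sqrt n}(z_1,\dots,z_n),\qquad z_j=\frac1{\beta m}\sum_{i\in I_j}(\psi^{i+m}-\psi^i).$$
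The windows are disjoint, so for M1
$$\|B\|_{\rm op}^2=\frac{2L^2}{\sigma^2m^2n}\le 8s^{-14}\frac k{\sigma^2}.$$
For M1+ we have $m=1$, and $z$ can be read from the difference features with $\|B\|_{\rm op}^2=L/n\le s^{-14}$.

**Linearization.** For $i\in I_j$, let
$$X^i=\frac1{\sqrt{mN}}\sum_{\ell=i}^{i+m-1}W^\ell,\qquad Z^i=\frac1{\sqrt{mN}}\sum_{\ell=i+1}^{i+m}W^\ell.$$
We claim that
$$\big|\phi(h^{i+m})-\phi(h^i)-\beta\,v_2\odot X^iv_1\big|\prec\beta s,\tag{7}$$
$$\big|g^{i+1}-g^{i+m+1}-\beta\,v_2\odot(Z^i)^\top v_3\big|\prec\beta s.\tag{8}$$

For (7), equations (3) and (5) give $|h^{i+m}-h^i-\beta X^iv_1|\prec\beta s^2$. Write
$$\phi(h^{i+m})-\phi(h^i)=b\odot(h^{i+m}-h^i),$$
where $b$ lies coordinatewise between $\dot\phi(h^i)$ and $\dot\phi(h^{i+m})$. Then $|b-v_2|\prec s^2$, and the entries of $b-v_2$ are at most 1 in absolute value. By Cauchy–Schwarz,
$$|(b-v_2)\odot X^iv_1|^2\le|b-v_2|\Big(\frac1N\sum_e(X^iv_1)_e^4\Big)^{1/2}\prec s^2,$$
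since $X^iv_1$ has i.i.d. Gaussian entries given $v_1$. This proves (7).

For (8), let $r=i+1$, $t=i+m+1$, $V=\operatorname{diag}(v_2)$ and $\Xi=\beta Z^iV$. The error is the transpose of the following matrix applied to $w$:
$$D^LJ^{L,t}(J^{t,r}-I-\Xi)+D^L(J^{L,t}-I)\,\Xi+(D^L-V)\,\Xi.$$
Each term has norm $|\cdot|\prec\beta s^2$:

- For the first, apply (3) with $Y^\ell=D^\ell J^{\ell,r}-V$.
- For the second, apply (3) with $Y^\ell=D^\ell J^{\ell,t}\,\Xi$, and use $L-t\le\delta L$.
- For the third, use (5) and $\|\Xi\|_{\rm op}\prec\beta$.

Fact 2 now gives (8).

Let $X_j$ and $Z_j$ be the means of $X^i$ and $Z^i$ over $i\in I_j$. By (5), (7) and (8), we have $\|z-\zeta\|\prec s$, where $\zeta=n^{-1/2}(\zeta_1,\dots,\zeta_n)$ and
$$\zeta_j=\frac1N\Big[v_3\,(v_2\odot X_jv_1)^\top-(v_2\odot Z_j^\top v_3)\,v_1^\top\Big].$$

The pairs $(X_j,Z_j)$ are independent of each other and of the vectors $v_1,v_2,v_3$ of both tokens. Each matrix has i.i.d. Gaussian entries of variance $\rho/N$, where $\rho=(2m^2+1)/(3m^2)\in[\frac23,1]$. Entries of $X_j$ and $Z_j$ are correlated only at equal positions, with covariance $\rho_*/N$ for some $\rho_*\in[0,1]$.

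**The Gram kernel.** Expanding,
$$\zeta\cdot\zeta'=A_3Y_1+A_1Y_3-\Omega(x,x')-\Omega(x',x),$$
where
$$Y_1=\frac1n\sum_j\langle v_2\odot X_jv_1,\ v_2'\odot X_jv_1'\rangle,\qquad Y_3=\frac1n\sum_j\langle v_2\odot Z_j^\top v_3,\ v_2'\odot Z_j^\top v_3'\rangle,$$
$$\Omega(x,x')=\frac1n\sum_j\langle v_3,\ v_2'\odot Z_j^\top v_3'\rangle\,\langle v_2\odot X_jv_1,\ v_1'\rangle.$$

Condition on the vectors $v_1,v_2,v_3$ of both tokens. For $i\in\{1,3\}$, the kernel $Y_i$ is a mean of $Nn$ independent terms and has expectation $\rho A_2A_i$. Hence
$$Y_i-\rho A_2A_i\prec(Nn)^{-1/2}.$$

Each summand of $\Omega$ is a product of two centered Gaussians of size $\prec N^{-1/2}$. Its conditional mean is
$$\frac{\rho_*}N\,\langle v_3',\,v_2\odot v_1'\rangle\,\langle v_3\odot v_2',\,v_1\rangle\prec N^{-2}.$$
The bound holds because both brackets are linear in $w$, which is independent of the forward passes. So $\Omega\prec1/(N\sqrt n)$. These bounds on $Y_i$ and $\Omega$ also hold when $x=x'$.

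Now take
$$Q=2\rho\,\tilde A_1\tilde A_2\tilde A_3+\tilde A_3(Y_1-\rho A_2A_1)+\tilde A_1(Y_3-\rho A_2A_3)-\Omega(x,x')-\Omega(x',x).$$
The remainder $\zeta\cdot\zeta'-Q$ equals
$$\bar A_3Y_1+\bar A_1Y_3+\rho\tilde A_3(\bar A_1A_2+\bar A_2\tilde A_1)+\rho\tilde A_1(\bar A_3A_2+\bar A_2\tilde A_3).$$
Each $Y_i$ has rank at most $Nn$, and the rank of an entrywise product is at most the product of the ranks. So the remainder has rank
$$r\le2Nn+2(N+1)(2N+1)\le14N^2.$$

On the diagonal, $Q$ is within $\prec s^2$ of a constant bounded below, which comes from its first term. Off the diagonal, (6) and $n\le N$ give $Q\prec s^{-8}/(N\sqrt n)$. Finally,
$$d_E+r\le s^{42}N^2k+14N^2\le15\,s^{18}N^2n.$$
This proves (4).

### B.5 Two-Layer Blocks

It remains to treat M2 with $L\ge s^{-32}$. Let $n=\lfloor\delta L\rfloor$ and $\ell_0=L-n$, so that $n\ge s^{13}L\ge s^{-19}$. With $\ell$ ranging over the last $n$ blocks, put
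$$z=\frac1{\sqrt n}(\psi^\ell)_\ell,\qquad\zeta=\frac1{N\sqrt n}\Big(v_3\,\phi(U^\ell v_1/\sqrt N)^\top\Big)_\ell.$$
Then $\|B\|_{\rm op}^2=L/n\le s^{-13}$, and $\|z-\zeta\|\prec s$ by (5).

The Gram kernel of $\zeta$ is $A_3Y$, where
$$Y=\frac1n\sum_\ell\big\langle\phi(U^\ell v_1/\sqrt N),\ \phi(U^\ell v_1'/\sqrt N)\big\rangle.$$
This kernel has rank at most $Nn$. Given $v_1$ and $v_1'$, it is a mean of $Nn$ independent terms. So it is within $\prec(Nn)^{-1/2}$ of $|v_1||v_1'|\kappa(t)$, where $t$ is the cosine of the angle between $v_1$ and $v_1'$. We set $t=0$ if either vector vanishes.

Let $t_0=\bar A_1/\mathbb E\phi(\bar h_1^{\ell_0})^2$, which lies in $[0,2\kappa(\frac25)]$. Lemma 2 gives $t-t_0\prec N^{-1/2}$, since $|v_1|<\frac12$ has probability $O(N^{-q})$ for every $q$. Define
$$Y_{\rm lin}=|v_1||v_1'|\,\big[\kappa(t_0)+\dot\kappa(t_0)(t-t_0)\big].$$
This is a linear combination of $|v_1||v_1'|$ and $A_1$, so it has rank at most $N+1$.

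The Taylor remainder of $\kappa$ at $t_0$ is at most $C(t-t_0)^2$ on $[-1,1]$. At $t=1$ it is at least a positive constant, because $\ddot\kappa\ge1/(2\pi)$.

Take $Q=\tilde A_3(Y-Y_{\rm lin})$. The remainder $\bar A_3Y+\tilde A_3Y_{\rm lin}$ has rank at most $5N^2$. The diagonal of $Q$ is within $\prec s^2$ of a constant bounded below. Off the diagonal, since $n\le N$,
$$Q\prec s^{-4}N^{-1/2}\big[(Nn)^{-1/2}+N^{-1}\big]\le\frac{2s^{-4}}{N\sqrt n}.$$
As $d_E+r\le6s^{19}N^2n$, condition (4) holds. This completes the proof of Proposition 2. ∎

## C Proof of the Scaling Law

Constants may now depend on $a$ and $\varepsilon$. We apply Markov's inequality a bounded number of times and work on the intersection of the resulting events.

Write $\psi_\mu=\psi(x_\mu)$. Let $\Psi$ have rows $\sqrt{p_\mu}\,\psi_\mu$, so that $H=\Psi\Psi^\top$.

### C.1 Spectral Weights

Let $b_j$ be orthonormal eigenvectors of $H$, and put $\omega_j=\sum_\mu p_\mu b_{j\mu}^2$. Then $\sum_j\omega_j=1$, and (2) becomes
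$$\mathcal L_T(\eta)=\sum_j\omega_j(1-\eta\lambda_j)^{2T}.\tag{9}$$

Set $\tau=(a-1)/(2a)$ and $S=\sum_\mu p_\mu^{1-\tau}\|\psi_\mu\|^2$. Since $(1-\tau)a>1$, Lemma 1 gives $\mathbb ES\le C$. By Cauchy–Schwarz and Jensen,
$$\lambda_j=\|\Psi^\top b_j\|^2\le S\sum_\mu p_\mu^\tau b_{j\mu}^2\le S\,\omega_j^\tau.$$
Also $\lambda_1\ge p_1|\phi(h^L(x_1))|^2$, which Lemma 2 bounds below. We may therefore assume that
$$c\le\lambda_1\le C,\qquad\omega_j\ge c\,\lambda_j^{1/\tau}\quad\text{for all }j.\tag{10}$$

### C.2 Lower Bound

Let $n_T$ be the number of eigenvalues above $\lambda_1/(8T)$. If $\Psi_0$ has rank at most $r$, the Eckart–Young theorem and (10) give
$$n_T\le r+CT\,\|\Psi-\Psi_0\|_F^2.\tag{11}$$
We claim that $n_T\le CR$. It suffices to consider the term that attains the minimum in Table 1.

- *The term $N^2L$.* The rank of $H$ is at most the number of trained parameters, which is at most $3N^2L$.
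- *The term $T^{1/a}$.* Let $\Psi_0$ keep only the first $\lceil R\rceil$ rows. The expected squared error is at most $CR^{1-a}=CR/T$.
- *The middle term for M1.* Put $k=\lceil R/N^2\rceil\le L$, and split the layers into at most $k$ intervals of length at most $2L/k$. Keep the first $\lceil R\rceil$ rows. In every other row, replace $\psi^\ell$ by its value at the start of its interval. The rank is at most $\lceil R\rceil+N^2k+N\le CR$. By Lemma 1, the expected squared error is at most
$$CR^{1-a}\sigma^2/k\le CR^{-a}\sigma^2N^2\le CR/T.$$

The claim follows from (11).

Suppose $\eta\le2/\lambda_1$. Every eigenvalue not counted by $n_T$ has $(1-\eta\lambda_j)^{2T}\ge\frac12$. Ky Fan's inequality gives $\sum_{j\le n_T}\omega_j\le\sum_{\mu\le n_T}p_\mu$. Hence
$$\mathcal L_T(\eta)\ge\frac12\sum_{j>n_T}\omega_j\ge\frac12\sum_{\mu>n_T}p_\mu\ge cR^{1-a}.\tag{12}$$
The last step uses $R\le N^3$, $P\ge N^4$ and $N\ge N_0$.

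If instead $\eta>2/\lambda_1$, then $\mathcal L_T(\eta)\ge\omega_1\ge c\ge cR^{1-a}$.

### C.3 Upper Bound

Define
$$r_\mu=\big[(I+TH)^{-1}\big]_{\mu\mu}=\min_\theta\Big\{\|e_\mu-\Psi\theta\|^2+\frac{\|\theta\|^2}T\Big\}\le1.$$
Fix a constant $\bar\eta\le1$ such that $\bar\eta\lambda_1\le1$ under (10). For $0\le\lambda\le\lambda_1$ we have $(1-\bar\eta\lambda)^{2T}\le(1+\bar\eta T\lambda)^{-1}$. Therefore $\mathcal L_T(\bar\eta)\le\bar\eta^{-1}\sum_\mu p_\mu r_\mu$, and it suffices to prove
$$\mathbb E\sum_\mu p_\mu r_\mu\le CR^{1-a}.\tag{13}$$

**Choice of scale.** We choose a pair $(M,\Lambda)$ from Proposition 2 and a number $R_*\ge\max(1,R/2)$ such that
$$R_*\le M,\qquad\Lambda R_*^a\le2T.$$
For M2 and M1+, take $R_*=R$. For M1, let $R_1=(\sigma^2N^2T)^{1/(a+1)}$.

- If $R_1\le N^2$, take $R_*=\min\{T^{1/a},N^2\}$ and the pair $(N^2,1)$.
- Otherwise take $R_*=\min\{R_1,N^2L\}$ and the pair with $k=\lceil R_*/N^2\rceil$.

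**One token at a time.** Tokens with $\mu>2^{-84a}R_*$ contribute at most $CR_*^{1-a}$ to (13). For any other token, set
$$s=(\mu/R_*)^{1/(84a)},\qquad m=\lfloor s^{42}R_*/2\rfloor.$$
Since $R_*\le N^3$, we have $s\in[N^{-1/12},\frac12]$. Also $s^{42}R_*\ge\sqrt{R_*}\ge4$, so $m\ge s^{42}R_*/4$.

Take $B$ from Proposition 2, and put
$$z_\nu=B\psi_\nu,\qquad\Sigma=\sum_{\nu>m,\ \nu\ne\mu}p_\nu z_\nu z_\nu^\top.$$
Let $E$ be spanned by the top $m$ eigenvectors of $\Sigma$ and by the $z_\nu$ with $\nu\le m$, $\nu\ne\mu$. This subspace is external and has dimension at most $s^{42}M$.

Let $z_\perp$ be the component of $z_\mu$ orthogonal to $E$. Outside probability $C_qs^q$, we have $\|z_\perp\|>c$. On that event choose
$$\theta=\frac{B^\top z_\perp}{\sqrt{p_\mu}\,\|z_\perp\|^2}.$$
Then $(\Psi\theta)_\mu=1$, and $(\Psi\theta)_\nu=0$ for all other $\nu\le m$. Moreover $z_\perp^\top\Sigma z_\perp\le\|z_\perp\|^2\operatorname{tr}\Sigma/m$. Hence
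$$r_\mu\le\frac{C}{p_\mu}\Big(\frac{\operatorname{tr}\Sigma}m+\frac{\|B\|_{\rm op}^2}T\Big).$$
Since $\mathbb E\operatorname{tr}\Sigma\le Cm^{1-a}$, taking $q=84a^2$ gives
$$\mathbb Er_\mu\le C_qs^q+Cs^{-42a}(\mu/R_*)^a\le C(\mu/R_*)^{a-1/2}.$$
Finally,
$$\sum_{\mu\le R_*}\mu^{-a}(\mu/R_*)^{a-1/2}\le2R_*^{1-a}.$$
This proves (13), and with it Theorem 1 for GD.

### C.4 Averaged SGD

If $P\le e^{N/2}$, Lemma 1 gives $\max_\mu\|\psi_\mu\|\le C$ outside probability $e^{-N/2}$. Take $\bar\eta$ small enough that $\bar\eta\|\psi_\mu\|^2\le\frac12$ for all $\mu$.

Fix a comparison vector $\theta$. Let $d_t$ and $d_t^*$ be the residuals of $\theta_t$ and $\theta$ on the sample drawn at step $t$. Expanding one update gives
$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-\tfrac12\bar\eta\,d_t^2+\bar\eta\,(d_t^*)^2.$$
Sum over $t$ and use convexity. The expected loss of the averaged predictor is at most
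$$2\min_\theta\Big\{\mathcal L(\theta\cdot\psi)+\frac{\|\theta\|^2}{\bar\eta T}\Big\}.$$
The label average of this quantity is at most $2\bar\eta^{-1}\sum_\mu p_\mu r_\mu$. So (13) gives the upper bound.

For the lower bound, the mean of an SGD iterate over the samples is the GD iterate. By Jensen's inequality, the averaged loss is at least
$$\sum_j\omega_j\Big(\frac1T\sum_{t<T}(1-\bar\eta\lambda_j)^t\Big)^2\ge\frac12\sum_{j>n_T}\omega_j.$$
Now apply (12). ∎

### C.5 Proof of Proposition 1

Suppose first that $T^{1/a}\le B$. A token with $\mu>(2T)^{1/a}$ is unseen with probability at least $1-Tp_\mu\ge\frac12$. Its expected squared error is then at least 1. Summing over these tokens gives the bound.

Otherwise, condition on the learner's auxiliary randomness. The labels are independent, so their mutual informations with the stored state sum to at most $B$ bits. Thus all but at most $2B$ labels have conditional entropy at least $\frac12$.

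For such a label, let $\pi$ be the posterior probability that it equals 1. Binary entropy is at most $2\sqrt{\pi(1-\pi)}$, so the least possible mean squared error is $\mathbb E[4\pi(1-\pi)]\ge\frac14$. The loss is therefore at least $\frac14\sum_{\mu>2B}p_\mu$. ∎

## D Proof of Learning Rate Transfer

Let $H^\infty=K_1\operatorname{diag}(p)+K_0\sqrt p\sqrt p^{\,\top}$, and let $\lambda_\infty$ be its top eigenvalue. Since $\sum_{\mu,\nu}p_\mu p_\nu=1$, Lemma 3 gives $\mathbb E\|H-H^\infty\|_F^2\le C\xi^2$. We may therefore assume (10) and
$$\|H-H^\infty\|_{\rm op}\le C\xi.\tag{14}$$

**Part 1.** Let $\Delta=C_1\xi$ for a large constant $C_1$, and take $\xi_0$ small enough that $\Delta$ is small.

By interlacing, the $j$-th eigenvalue of $H^\infty$ lies in $[K_1p_j,K_1p_{j-1}]$ for $j\ge2$. Choose the first $j$ with $K_1p_{j-1}\le\Delta\lambda_1/8$. Then $j\le CN^{1/3}\le P$ and $K_1p_j\ge3^{-a}\Delta\lambda_1/8$. For large $C_1$, Weyl's inequality and (14) give
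$$c\Delta\le\lambda_j\le\Delta\lambda_1/4,$$
with $c$ independent of $C_1$.

The function (9) is strictly convex, and
$$\frac1{2T}\frac{d\mathcal L_T}{d\eta}=\sum_i\omega_i\lambda_i(\eta\lambda_i-1)^{2T-1}.$$

At $\eta=(2+\Delta)/\lambda_1$, this is at least $\omega_1\lambda_1(1+\Delta)^{2T-1}-\lambda_1$. It is positive because $\Delta T\ge C_1\log T$.

At $\eta=(2-\Delta)/\lambda_1$, by (10), it is at most
$$\lambda_1(1-\Delta)^{2T-1}-c\,\Delta^{1+1/\tau}(1-\Delta/2)^{2T-1}.$$
This is negative for large $C_1$, because $\Delta\ge1/T$ and
$$\Big(\frac{1-\Delta/2}{1-\Delta}\Big)^{2T-1}\ge e^{\Delta T/2}\ge T^{C_1/2}.$$

Thus $|\eta^*\lambda_1-2|\le\Delta$, and (14) gives Part 1.

**Part 2.** The second network has an error parameter no larger than $\xi$. Apply Part 1 to both networks and Theorem 1 to the second, each with a smaller failure probability.

From here on, $\lambda_i$ and $\omega_i$ belong to the second network. Let $\eta'$ be its optimal rate and $\mathcal L^*$ its optimal loss. The numbers $\eta^*$, $\eta'$ and $2/\lambda_1$ are all within $C\xi$ of $2/\lambda_\infty$. For large $C'$ and small $\xi_0$, the rate $\eta=\eta^*-C'\xi$ therefore satisfies
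$$1/\lambda_1\le\eta\le\eta',\qquad\eta\lambda_1\le2-\xi,\qquad\eta'-\eta=O(\xi).$$

The terms of (9) with $\eta\lambda_i>1$ contribute at most $(1-\xi)^{2T'}\le T'^{-2}$. This is $O(\xi\mathcal L^*)$, because $\xi\ge1/T'$ and Theorem 1 gives $\mathcal L^*\ge c/T'$.

The other terms sum to $\Theta(\eta)$, where
$$\Theta(t)=\sum_i\omega_i(1-t\lambda_i)_+^{2T'}.$$
This function is convex and nonincreasing. It satisfies $\Theta(\eta')\le\mathcal L^*$, and Theorem 1 gives $\Theta(1/\lambda_1)\le\Theta(\bar\eta)\le C\mathcal L^*$. Convexity on $[1/\lambda_1,\eta']$ now yields
$$\Theta(\eta)\le\Theta(\eta')+\frac{\eta'-\eta}{\eta'-1/\lambda_1}\,\Theta(1/\lambda_1)\le(1+O(\xi))\,\mathcal L^*.$$
Adding the two contributions proves Part 2. ∎
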